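# The Price of a Moment: Sample Complexity of Variance, Skewness and Kurtosis Edges under Piecewise-Constant Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Chikahara (2026) gave conditions under which mean and variance causal graphs are identifiable, and proposed skewness and kurtosis graphs as the next step. We study how many samples it takes to decide whether a known cause belongs to each of these graphs. We consider mechanisms that are constant on a known partition, with two pieces for the cause and $K$ pieces for the other parents. The conditional laws have bounded moments and variances bounded below.

When all pieces are equally likely and the edge strength $\varepsilon$ is a small constant, mean, variance and kurtosis edges need $\Theta(K^{1/2})$, $\Theta(K^{3/4})$ and $\Theta(K^{11/12})$ samples. Skewness is harder than kurtosis: it needs $K^{1-\Theta(1/\log(1/\varepsilon))}$ samples. We determine the exponent for every central moment and every even standardized moment, also when the parents have an unknown distribution with overlap. For $K^{-1/4}\le\varepsilon\le1/\log K$, the variance lower bound already holds in Chikahara's identifiable Gaussian model.

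## 1 Introduction

A causal graph says which variables affect an outcome. Moment-driven causal discovery (Chikahara, 2026) also asks which moment each of them affects. Its theory so far concerns exact distributions, although its motivating applications have few observations.

**Example 1.1.** A protein has $k$ known regulators, each independently low or high with equal probability. A biologist wants to know whether the first regulator changes the protein's mean, variance, skewness or kurtosis. Each question compares two conditional laws in each of the $K=2^{k-1}$ configurations of the other regulators. Most configurations will never be observed.

Learning the mechanism in this example requires at least order $K$ samples. Detecting that the regulator has some effect requires only order $\sqrt K$. This raises our question: *Can an edge be assigned to its moments as cheaply as it can be detected?*

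It cannot, and Table 1 gives the cost.

**Table 1.** Exponent of $K$ in the sample complexity at small fixed edge strength $\varepsilon$, under Assumptions 3.1 and 3.2. The three parent designs are defined in Section 3.1.

| Feature | Uniform | Balanced | General |
|---|---|---|---|
| Mean | $1/2$ | $3/4$ | $6/7$ |
| Variance | $3/4$ | $7/8$ | $14/15$ |
| Central moment of order $r\ge2$ | $1-\frac1{2r}$ | $1-\frac1{4r}$ | $1-\frac1{8r-1}$ |
| Kurtosis | $11/12$ | $15/16$ | $30/31$ |
| Standardized moment, even $r\ge4$ | $1-\frac1{4r-4}$ | $1-\frac1{4r}$ | $1-\frac1{8r-1}$ |
| Skewness; standardized moment, odd $r\ge3$ | $1-\frac{\Theta(1)}{\log(1/\varepsilon)}$ | $1-\frac{\Theta(1)}{\log(1/\varepsilon)}$ | at least $1-\frac{O(1)}{\log(1/\varepsilon)}$ |

The first row is essentially known from distribution testing (Section 5.2). For mechanisms satisfying these assumptions, we make **three contributions**:

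- **Exact exponents.** We prove matching bounds for central moments and even standardized moments. In the uniform and balanced designs they are sharp in both $K$ and $\varepsilon$ (Theorem 3.3).
- **A barrier for skewness.** No exponent below one works for all small strengths. In the same two designs, strength $K^{-a}$ with small $a>0$ costs $\Theta(K\log K)$ samples, while kurtosis remains sublinear (Theorem 3.4).
- **A lower bound in the original model.** For $K^{-1/4}\le\varepsilon\le1/\log K$ and large $K$, a variance edge costs order $K^{3/4}/\varepsilon$ samples in the uniform design, even with Gaussian noise and a known mean graph (Theorem 3.5).

## 2 Background to Mean and Variance Causal Graphs

A mean-variance heteroscedastic noise model (HNM) has the form

$$X_j=m_j\big(X_{\mathrm{pa}^M(j)}\big)+v_j\big(X_{\mathrm{pa}^V(j)}\big)E_j,$$

with independent centered noises and $v_j>0$. The two parent sets define the mean graph $G^M$ and the variance graph $G^V$. Their union is the moment-agnostic graph $G$.

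The identifiability theorem of Chikahara (2026) assumes causal sufficiency, causal minimality and a common topological order for the two graphs. It also requires (A) nonlinear means, (B) piecewise, non-constant functions $v_j$, and (C) Gaussian noise.

The definition of the graphs extends to any feature $\theta$ of a probability law. An edge $i\to j$ of $G$ belongs to the **$\theta$-graph** if $\theta$, evaluated on the law of $X_j$ given all its parents, depends on $X_i$. In an HNM the skewness and kurtosis graphs are empty. To study them, we let the shape of the noise depend on the parents.

## 3 Towards Finite-Sample Limits for Moment Graphs

### 3.1 Moment Graphs with Piecewise-Constant Mechanisms

Fix an effect $Y$ and one of its parents. The feature $\theta$ is one of the following, and we call $r$ its order:

- the mean, with $r=1$;
- a central moment $\mu_r$, with $r\ge2$;
- a standardized moment $\mu_r/\mu_2^{r/2}$, with $r\ge3$.

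Let $M$ be any constant that is sufficiently large in terms of $r$.

**Assumption 3.1 (Known pieces).** The law of $Y$ given its parents depends only on two observed labels: the piece $X\in\{0,1\}$ containing the chosen parent, and the piece $Z\in\{1,\dots,K\}$ containing the other parents. Here $K\ge2$. We call $Z$ the *context* and write $P_{z,x}$ for the conditional law.

**Assumption 3.2 (Regular moments).** Each $P_{z,x}$ has $\mathbb E Y^{2r}\le M$ and variance at least $1/M$.

We consider three classes of parent distributions, or *designs*.

- **Uniform:** $(Z,X)$ is uniformly distributed.
- **Balanced:** its law is unknown, with $1/M\le 2K\,\mathrm P(Z=z,X=x)\le M$.
- **General:** its law is unknown, with only the overlap condition $\mathrm P(X=x\mid Z)\ge1/M$ for $x=0,1$.

The strength of the edge in the $\theta$-graph is

$$\Delta_\theta=\Big(\mathbb E\big[\theta(P_{Z,1})-\theta(P_{Z,0})\big]^2\Big)^{1/2}.$$

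Let $n_\theta(K,\varepsilon)$ be the least number of i.i.d. observations with which some test distinguishes $\Delta_\theta=0$ from $\Delta_\theta\ge\varepsilon$. Both error probabilities must be at most $1/10$ throughout the class. A lower bound on $n_\theta$ applies to every method that recovers the $\theta$-graph, including Bayesian methods.

Unless stated otherwise, the positive constants $c,C,\varepsilon_0$ and those in $\lesssim$ and $\asymp$ depend only on $r$ and $M$.

### 3.2 Sample Complexity Results

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, let $\theta$ be the mean, a central moment or an even standardized moment, and let $0<\varepsilon\le\varepsilon_0$.*

*(i) In the uniform and balanced designs,*

$$n_\theta(K,\varepsilon)\asymp\frac{K^{1/2}}{\varepsilon^2}+\frac{K^{1-1/(2\delta)}}{\varepsilon^{2/\delta}}.$$

*In the uniform design, $\delta=r$ for the mean and central moments, and $\delta=2r-2$ for even standardized moments. In the balanced design, $\delta=2r$.*

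*(ii) In the general design, $n_\theta(K,\varepsilon)\asymp K^{1-1/(8r-1)}$, with constants that may also depend on $\varepsilon$.*

*Proof sketch.* Equality of the feature in one context is a polynomial equation $f=0$ of degree $\delta$. A context observed $2\delta$ times yields an unbiased estimate of $f^2$. Conversely, a nonnegative polynomial that vanishes where $f$ does is divisible by $f^2$. Convex duality then gives null and alternative priors that agree on every context observed fewer than $2\delta$ times. Appendices A–C give the full proof. ∎

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, let $\theta$ be a standardized moment of odd order $r\ge3$, and put $\ell=\log(1/\varepsilon)$. If $0<\varepsilon\le\varepsilon_0$ and $K\ge\varepsilon^{-C}$, then in the uniform and balanced designs*

$$c\,\ell\,K^{1-C/\ell}\le n_\theta(K,\varepsilon)\le C\,\ell\,K^{1-c/\ell}.$$

*In particular, $n_\theta(K,K^{-a})=\Theta(K\log K)$ for every fixed $a\in(0,1/C]$. The lower bound also holds in the general design.*

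*Proof sketch.* Consider a centered law with variance $t^2$ and third moment $st^3$. Its density can be chosen polynomial in $t$, but its skewness is $s\,\mathrm{sign}(t)$. Polynomial extrapolation lets contexts with $t$ near $1$ conceal a small fraction of contexts with $t=-1$. See Appendices B.2 and C.3. ∎

**Theorem 3.5.** *In the uniform design, require in addition that every $P_{z,x}$ is Gaussian. If $K^{-1/4}\le\varepsilon\le\min(\varepsilon_0,1/\log K)$, a variance edge still has sample complexity of order $K^{3/4}/\varepsilon$. The lower bound holds for three-node mean-variance HNMs with two Gaussian roots and a child satisfying (A)–(C).*

The proof is in Appendix C.4.

**Remark 3.6 (Detection is cheaper).** Under Assumption 3.2, each feature is Lipschitz in the first $r$ raw moments. Thus $\Delta_\theta\ge\varepsilon$ forces some raw moment to have strength at least $c\varepsilon$. Our upper bounds for the mean apply verbatim to raw moments. Every edge in Table 1 can therefore be distinguished from *no edge of $G$* at the rate of the first row.

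**Remark 3.7 (Knowing the mean graph does not help).** Our hard instances have conditional means in $[-5,5]$. Add the known quantity $11(X+\mathbf 1\{Z\text{ even}\})$ to $Y$. Both $X$ and $Z$ become mean parents, while the information in the data and the features of order $r\ge2$ are unchanged. The lower bounds for these features thus hold even when $G$ and $G^M$ are given.

## 4 Proposed Test

### 4.1 Polynomial Formulation

For a finite measure with mass $w$ and unnormalized moments $a_1,\dots,a_r$, define the homogeneous polynomial

$$N_r=(-a_1)^r+\sum_{j=1}^r\binom rj a_j\,w^{j-1}(-a_1)^{r-j}\qquad(r\ge2).$$

The feature of the normalized measure is $N/B$, where

$$(N,B)=(a_1,\,w),\qquad (N_r,\,w^r),\qquad (N_r,\,N_2^{r/2})$$

for the mean, central moments and standardized moments, respectively.

In the uniform and balanced designs, describe context $z$ by the measure

$$\nu_z=2K\,\mathrm P\big(Z=z,\ (X,Y)\in\cdot\big).$$

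Let $g(X,Y)$ be the vector with entries $\mathbf 1\{X=x\}Y^j$, for $x=0,1$ and $0\le j\le r$. Put $u(z)=\int g\,d\nu_z$. We write $u=(u_0,u_1)$, with entries $u_{xj}$ and masses $w_x=u_{x0}$.

For the features in Theorem 3.3, the **edge polynomial** is

$$f(u)=N(u_1)B(u_0)-N(u_0)B(u_1).$$

In the uniform design we substitute $w_0=w_1=1$. Our assumptions give $c\le B\le C$, so

$$|f(u(z))|\asymp|\theta(P_{z,1})-\theta(P_{z,0})|.\tag{1}$$

### 4.2 Unbiased Estimation from Rare Contexts

Draw a Poisson$(n)$ number of observations and set $\lambda=n/(2K)$. The observations $O_i=(X_i,Y_i)$ in context $z$ form a Poisson process of intensity $\lambda\nu_z$. Different contexts are independent. For a polynomial $p$, define

$$F_z(t)=\prod_i\Big(1+\frac{t\cdot g(O_i)}\lambda\Big),\qquad \hat p_z=p(\partial_t)F_z(t)\big|_{t=0},\qquad T_p=\frac1K\sum_z\hat p_z.$$

The test for Theorem 3.3(i) declares an edge when $T_{f^2}>c\varepsilon^2$. Its analysis uses a special case of the Poisson chaos formula (Last and Penrose, 2011).

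**Lemma 4.1.** *In the uniform and balanced designs, $\mathbb E\hat p_z=p(u(z))$ and*

$$\operatorname{Var}\hat p_z\le\sum_{j\ge1}\frac{(C/\lambda)^j}{j!}\,\|\nabla^jp(u(z))\|^2,$$

*where the norm is the Euclidean norm of the derivative tensor.*

*Proof.* For integrable $h$, we have $\mathbb E\prod_i(1+h(O_i))=\exp(\lambda\int h\,d\nu_z)$. With $\Gamma=\int gg^\top d\nu_z$, this gives

$$\mathbb EF_z(t)=e^{t\cdot u},\qquad \mathbb EF_z(t)F_z(s)=\exp\big(t\cdot u+s\cdot u+t^\top\Gamma s/\lambda\big).$$

The same identities with absolute values justify differentiating under the expectation. The first identity proves unbiasedness. Applying $p(\partial_t)p(\partial_s)$ to the second at zero gives

$$\mathbb E\hat p_z^2=\sum_{j\ge0}\frac{\lambda^{-j}}{j!}\big\langle\nabla^jp(u),\Gamma^{\otimes j}\nabla^jp(u)\big\rangle.$$

The term $j=0$ is $p(u)^2$, and $\|\Gamma\|\le C$ by our assumptions. ∎

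**Remark 4.2 (The sign causes the skewness barrier).** At $w=1$,

$$N_3^2+4N_2^3=a_3^2-6a_1a_2a_3+4a_1^3a_3+4a_2^3-3a_1^2a_2^2$$

has degree four. Squared skewness therefore has an edge polynomial of degree at most ten. The argument of Appendix B.1 tests it with $O(K^{19/20})$ samples in the uniform design, at every fixed strength.

## 5 Related Work

### 5.1 Heteroscedastic Models

Khemakhem et al. (2021), Yin et al. (2024) and Xia et al. (2026) study identifiability of the moment-agnostic graph in HNMs. Xu et al. (2022) use variances that are constant on bins. Chikahara (2026) introduced the separate graphs studied here.

In smooth regression, minimax theory covers variance estimation (Wang et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026) and testing for constant variance (Kotekal and Kundu, 2023). From Wang et al. and Shen et al. we borrow the device of imitating noise by a random mean. Our null hypothesis allows the feature to vary freely with the other parents, and the proof of Theorem 3.5 uses that freedom.

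### 5.2 Distribution Testing

The closest work is by Canonne et al. (2018). They show that conditional independence testing for two binary variables, given $K$ contexts, costs $\Theta(K^{6/7})$ samples at fixed accuracy. Neykov et al. (2021) treat continuous contexts under smoothness assumptions. A binary effect is determined by its mean, so the binary problem corresponds to the first row of Table 1. We use the heavy and light contexts of Canonne et al. and the random signs of Paninski (2008).

Moment matching and polynomial approximation are standard tools (Lepski et al., 1999; Valiant, 2011; Wu and Yang, 2019). The link between polynomial degree and sample size goes back to Halmos (1946), and McCormack (2025) develops it for unbiased tests. The split between integer and non-integer Rényi entropies (Acharya et al., 2017) is an analogue of our split between even and odd standardized moments. To our knowledge, the bounds below the first row of Table 1 are new.

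## 6 Conclusion

For piecewise-constant mechanisms, assigning an edge to a moment beyond the mean costs polynomially more than detecting it. This holds for variance graphs even under the known identifiability conditions. Of the two proposed extensions, kurtosis graphs keep a fixed power saving over learning the mechanism, and skewness graphs lose it as the edge strength tends to zero.

Our upper bounds use the known partition, while the lower bounds apply to every larger model class. We have not determined the best constant in the skewness exponent, or the dependence on $\varepsilon$ in the general design.

## References

- J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi (2017). Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*.
- P. M. Aronow and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- C. Canonne, I. Diakonikolas, D. Kane and A. Stewart (2018). Testing conditional independence of discrete distributions. *STOC*.
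- Y. Chikahara (2026). Moment matters: Mean and variance causal graph discovery from heteroscedastic observational data. *KDD*. arXiv:2602.23602.
- P. Halmos (1946). The theory of unbiased estimation. *Ann. Math. Statist.*
- I. Khemakhem, R. Monti, R. Leech and A. Hyvärinen (2021). Causal autoregressive flows. *AISTATS*.
- S. Kotekal and S. Kundu (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.
- G. Last and M. Penrose (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields*.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*.
- A. McCormack (2025). On the existence of unbiased hypothesis tests: An algebraic approach. Preprint.
- M. Neykov, S. Balakrishnan and L. Wasserman (2021). Minimax optimal conditional independence testing. *Ann. Statist.*
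- L. Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.
- Y. Shen, C. Gao, D. Witten and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*
- P. Valiant (2011). Testing symmetric properties of distributions. *SIAM J. Comput.*
- L. Wang, L. Brown, T. Cai and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*
- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*
- X. Xia, L. Chen, Y. Hu and C. Li (2026). Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515.
- S. Xu, O. Mian, A. Marx and J. Vreeken (2022). Inferring cause and effect in the presence of heteroscedastic noise. *ICML*.
- N. Yin, T. Gao, Y. Yu and Q. Ji (2024). Effective causal discovery under identifiable heteroscedastic noise model. *AAAI*.

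## A Preliminaries

### A.1 Poisson Sampling

A test with errors at most $1/20$ on a Poisson$(n)$ sample gives $n_\theta\le\lceil20n\rceil$, by Markov's inequality.

For lower bounds, take two priors that satisfy their respective hypotheses with probability at least $0.98$. Suppose their Poisson samples have mean size at least $n$, and the two mixture laws are within total variation $1/2$. Then $n_\theta>n/10$. Otherwise the sample would contain $n_\theta$ observations with probability at least $0.99$, and the test would separate the mixtures by at least $1-2(0.1+0.01+0.02)>1/2$.

### A.2 Degree of the Edge Polynomial

Let $\mathcal A$ be the affine space $\{w_0=w_1=1\}$ for the uniform design, and $\{w_0+w_1=2\}$ for the other designs. For the general design, put $\delta=2r$.

**Lemma A.1.** *For the features in Theorem 3.3, the polynomial $f$ has degree $\delta$ on $\mathcal A$. Moreover, $f=\alpha\zeta+\beta$, where $\zeta=u_{1r}$, the polynomials $\alpha$ and $\beta$ do not involve $\zeta$, and $\alpha=w_1^{r-1}B(u_0)$ is coprime to $f$ on $\mathcal A$.*

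*Proof.* The polynomial $N$ is linear in $a_r$ with coefficient $w^{r-1}$, and $B$ does not involve $a_r$. This gives the formula for $\alpha$.

*Coprimality.* For the mean and central moments, $\alpha=1$ in the uniform design. Otherwise its only possible prime factors are $w_0$ and $w_1$. At $w=0$ we have $B=0$, while $N$ is a nonzero multiple of $a_1^r$. Hence neither factor divides $f$.

For standardized moments, a common factor of $\alpha$ and $f$ does not involve $u_{0r}$. It must therefore divide the coefficient of $u_{0r}$ in $f$, which is $-w_0^{r-1}N_2(u_1)^{r/2}$. This is coprime to $\alpha=w_1^{r-1}N_2(u_0)^{r/2}$, since $N_2=wa_2-a_1^2$ is irreducible.

*Degree.* On $\{w_0+w_1=2\}$, the degree is at most $2r$, and $\alpha\zeta$ attains it. In the uniform design, the mean and central moments have $f=N(u_1)-N(u_0)$, of degree $r$.

For even standardized moments in the uniform design, put $Q=N_r+(r-1)(-N_2)^{r/2}$. At $w=1$,

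$$N_r=(1-r)a_1^r+\binom r2a_1^{r-2}a_2-\binom r3a_1^{r-3}a_3+\cdots,$$

$$(-N_2)^{r/2}=a_1^r-\frac r2a_1^{r-2}a_2+\cdots.$$

The terms of degrees $r$ and $r-1$ cancel in $Q$. The term $a_1^{r-3}a_3$ survives, so $\deg Q=r-2$. Since $Q-N$ is a constant multiple of $B$,

$$f=Q(u_1)B(u_0)-Q(u_0)B(u_1).$$

This has degree at most $2r-2$. The monomial $u_{11}^{r-3}u_{13}u_{01}^r$ has that degree and occurs only in the first product. ∎

## B Upper Bound Proofs

### B.1 Theorem 3.3

**Part (i).** Take $p=f^2$ and let $\mu=\mathbb ET_p$. By (1), $\mu\asymp\Delta_\theta^2$. On the model class, $\|\nabla p\|^2\lesssim f^2$ and the higher derivatives are bounded. Lemma 4.1 gives

$$\operatorname{Var}T_p\lesssim\frac1K\Big(\frac\mu\lambda+\lambda^{-2}+\lambda^{-2\delta}\Big).$$

Choose

$$\lambda=C\max\big\{(K\varepsilon^4)^{-1/2},\,(K\varepsilon^4)^{-1/(2\delta)}\big\}.$$

For large $C$, the variance is an arbitrarily small multiple of $\mu\varepsilon^2+\varepsilon^4$. Chebyshev's inequality then separates $\mu=0$ from $\mu\gtrsim\varepsilon^2$. The sample size $2K\lambda$ has the stated order.

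**Part (ii).** Put $D=2\delta=4r$. Here we compute $u(z)$ from twice the conditional law of $(X,Y)$ given $Z=z$. Overlap ensures (1). The polynomial $f^2$ is homogeneous of degree $D$. It therefore has an unbiased estimator of bounded variance from $D$ observations of one context: use a separate observation for each factor of each monomial.

Let $p_z=\mathrm P(Z=z)$. Split the Poisson$(np_z)$ observations of context $z$ into $b_z$ complete blocks of size $D$, and let $T$ be the sum of all block estimates. Given the counts, its mean is $S=\sum_zb_zf(u(z))^2$. Also $\mathbb E(T-S)^2\lesssim n$. Under the null, $S=0$.

Under the alternative, $f$ is bounded, so contexts with $f^2\ge c\varepsilon^2$ have total probability at least $c\varepsilon^2$. Discard those with $p_z<c\varepsilon^2/(2K)$. The remaining set $A$ has probability at least $c\varepsilon^2/2$.

Considering $np_z\le1$ and $np_z>1$ separately gives

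$$\operatorname{Var}b_z\lesssim\min\{np_z,(np_z)^D\}\lesssim\mathbb Eb_z.$$

Thus $\sum_{z\in A}b_z$ has mean at least $c_\varepsilon n\min\{1,(n/K)^{D-1}\}$, and variance at most a constant times its mean. If $n\ge C_\varepsilon K^{1-1/(2D-1)}$ with $C_\varepsilon$ large, then $S$ exceeds any prescribed multiple of $\sqrt n$ with probability at least $0.99$. Thresholding $T$ at $C\sqrt n$ proves the bound. ∎

### B.2 Theorem 3.4

On the model class, $N_2$ lies in a fixed interval $[b_-,b_+]\subset(0,\infty)$ and $N_r$ is bounded. The binomial series for $t^{-r/2}$ in powers of $1-t/b_+$ converges geometrically on this interval. Truncating after $O(\ell)$ terms gives a polynomial $h$ such that

$$q(u)=N_r(u_1)\,h(N_2(u_1))-N_r(u_0)\,h(N_2(u_0))$$

differs from $\theta(P_{z,1})-\theta(P_{z,0})$ by at most $\varepsilon^2$ at $u=u(z)$.

Take $p=q^2$. Then $\mathbb ET_p\le\varepsilon^4$ under the null, and $\mathbb ET_p\ge c\varepsilon^2$ under the alternative.

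The degree of $p$ is at most $D=\lceil C\ell\rceil$, and its coefficients have absolute sum at most $e^{C\ell}$. Since $u$ is bounded, $\|\nabla^jp(u)\|\le e^{C\ell}D^j$. Set $\lambda=DK^{-1/(2D)}$. Lemma 4.1 gives

$$\operatorname{Var}T_p\le\frac{e^{C\ell}}K\sum_{j=1}^D\frac{(CD)^jK^{j/(2D)}}{j!}\le\varepsilon^{-C'}K^{-1/2}.$$

For $K\ge\varepsilon^{-2C'-10}$, this is at most $\varepsilon^5$. Chebyshev's inequality gives a valid test with $n=2DK^{1-1/(2D)}$. ∎

## C Lower Bound Proofs

We first construct a family of laws that is affine in $u$, together with two priors on it. We then prove the three lower bounds in turn.

### C.1 Priors with Matching Moments

Let $\varphi$ be the standard Gaussian density, with moments $\gamma=(\gamma_0,\dots,\gamma_r)$. Choose bounded functions $h_0,\dots,h_r$ such that

$$\int y^ih_j(y)\varphi(y)\,dy=\mathbf 1\{i=j\}\qquad(0\le i,j\le r).$$

A dual basis of polynomials restricted to $[-1,1]$ has this property. Let $\nu^u$ be the measure on $\{0,1\}\times\mathbb R$ with density

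$$\Big(1+\sum_{j=0}^r(u_{xj}-\gamma_j)h_j(y)\Big)\varphi(y).\tag{2}$$

Its moment vector is $u$. Let $U$ be a small open ball in $\mathcal A$ about $u^*=(\gamma,\gamma)$. We choose it so that the factor in parentheses lies in $[1/2,3/2]$, and the conditional laws have means in $[-1,1]$ and satisfy Assumption 3.2.

Every $\nu^u$ has mass two. The count $J$ in a context of intensity $\lambda\nu^u$ is therefore Poisson$(2\lambda)$, whatever $u$ is. We use the following consequence of (2).

**(P)** Given $J=j$, the likelihood ratio with respect to $u^*$ is a polynomial in $u$ of degree at most $j$, with values in $[2^{-j},2^j]$.

**Lemma C.1.** *For the features in Theorem 3.3, there are priors $\pi_0,\pi_1$ on $U$ that agree on all polynomials of degree less than $2\delta$. The prior $\pi_0$ is supported on $\{f=0\}$, and $\pi_1$ has an atom of mass $\eta>0$ at a point $u^\circ$ with $f(u^\circ)\ne0$.*

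*Proof.* We have $f(u^*)=0$ and $\alpha(u^*)=1$. Near $u^*$, the zero set of $f$ contains a patch $\mathcal S\subset U$ on which $\alpha\neq0$, namely the graph $\zeta=-\beta/\alpha$ over an open ball of the other coordinates. Let $\pi_0$ be the image of the uniform law on that ball.

Suppose a polynomial $p$ vanishes on $\mathcal S$. Division in $\zeta$ gives $\alpha^ep=qf+R$, where $R$ does not involve $\zeta$. The polynomial $R$ vanishes on an open ball, so it is zero. By Lemma A.1, $f$ divides $p$.

Suppose also that $p\ge0$ on $U$, and write $p=fp_1$. Each point of $\mathcal S$ is a local minimum, so $0=\partial_\zeta p=\alpha p_1$ there. Hence $f$ divides $p_1$. Any nonzero such $p$ thus has degree at least $2\delta$.

Let $\Phi(u)$ list the nonconstant monomials of degree less than $2\delta$ in coordinates on $\mathcal A$. Let $\mathcal C$ be the convex set of vectors $\int\Phi\,d\pi$, over priors $\pi$ on $U$. We claim that $b=\int\Phi\,d\pi_0$ is an interior point of $\mathcal C$.

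If it is not, a supporting hyperplane gives a nonzero polynomial $p(u)=v\cdot(\Phi(u)-b)$ that is nonnegative on $U$. Its $\pi_0$-mean is zero, so by continuity it vanishes on $\mathcal S$. This contradicts the degree bound.

Choose $u^\circ\in U$ with $f(u^\circ)\ne0$. For small $\eta'>0$, the vector $(b-\eta'\Phi(u^\circ))/(1-\eta')$ belongs to $\mathcal C$, and so comes from a prior $\pi'$. Let $\pi_1$ draw $u^\circ$ with probability $\eta'$ and otherwise draw from $\pi'$. ∎

### C.2 Theorem 3.3

**Part (i), when $K\varepsilon^4\ge1$.** Let $R_i$ be the law of one context's data when $u\sim\pi_i$. By (P) and Lemma C.1, the two laws agree on $\{J<2\delta\}$. For $\lambda\le1$,

$$\chi^2(R_1\|R_0)\le\sum_{j\ge2\delta}8^j\,\mathrm P(J=j)\lesssim\lambda^{2\delta}.$$

Under the null, draw the $K$ context parameters independently from $\pi_0$. Under the alternative, draw them from $(1-\tau)\pi_0+\tau\pi_1$, where $\tau=C\varepsilon^2\le1$.

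The null has $\Delta_\theta=0$. Under the alternative, at least $K\tau\eta/2$ contexts equal $u^\circ$ with probability at least $0.99$, because $K\varepsilon^2\ge1$ and $C$ is large. On this event $\Delta_\theta\ge\varepsilon$.

The divergence for one context is $\tau^2\chi^2(R_1\|R_0)$. The total $\chi^2$ divergence is therefore at most

$$\exp\big(CK\varepsilon^4\lambda^{2\delta}\big)-1.$$

This is small for $\lambda=c(K\varepsilon^4)^{-1/(2\delta)}$. Appendix A.1 yields the second term of the rate, which dominates in this case.

**Part (i), when $K\varepsilon^4<1$.** Use $u^*$ in every context under the null. Under the alternative, add an independent random sign times $\varepsilon$ to $u_{1r}$ in each context. Then $\Delta_\theta=\varepsilon$.

For signs $\sigma,\sigma'$, the product of the two Poisson likelihood ratios has null mean $\exp(\sigma\sigma'\lambda\varepsilon^2\int h_r^2\varphi)$. Hence

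$$1+\chi^2=\cosh\Big(\lambda\varepsilon^2\int h_r^2\varphi\Big)^K\le\exp(CK\lambda^2\varepsilon^4).$$

This yields $n_\theta\gtrsim\sqrt K/\varepsilon^2$, the dominant term in this case.

**Part (ii).** We may assume that $K$ is large. Put $D=2\delta$ and $\lambda=cK^{-1/(2D-1)}\le1/2$. Under hypothesis $i$, generate the contexts independently:

- With probability $\lambda$, a context is *heavy*, with intensity $\nu^u$ and $u\sim\pi_0$.
- Otherwise it is *light*, with intensity $\lambda\nu^u$ and $u\sim\pi_i$.

Normalizing the total intensity gives a distribution in the general design. The data are a Poisson sample from it, with mean size at least $2K\lambda$.

The null has $\Delta_\theta=0$. Under the alternative, with probability at least $0.98$, there are at most $100K\lambda$ heavy contexts and at least $\eta K/4$ light contexts at $u^\circ$. The latter carry probability at least $\eta/404$, so $\Delta_\theta\ge\varepsilon_0$.

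The two laws of a context differ only through light contexts with $J\ge D$. Bound the null law from below by its heavy component and use (P). The divergence for one context is at most

$$\sum_{j\ge D}\frac{8^j\,\mathrm P(\mathrm{Poisson}(2\lambda)=j)^2}{\lambda\,\mathrm P(\mathrm{Poisson}(2)=j)}\lesssim\lambda^{2D-1}.$$

Since $K\lambda^{2D-1}$ is small, $n_\theta\gtrsim K\lambda\asymp K^{1-1/(8r-1)}$. ∎

### C.3 Theorem 3.4

It suffices to use the uniform design, which the other two designs contain.

Define a curve $u[t]$ by changing three entries of $u^*$:

$$u_{0r}=s,\qquad u_{12}=t^2,\qquad u_{1r}=st^r.$$

Since $r$ is odd, $\gamma_r=0$. We can thus fix $s,b\in(0,1)$ so small that $u[t]\in U$ for $t\in\{-1\}\cup[1,1+b]$. Both conditional means are zero. The feature equals $s$ for $X=0$ and $s\,\mathrm{sign}(t)$ for $X=1$.

For an integer $D\ge1$, put $L=rD$ and $t_i=1+bi/L$ for $0\le i\le L$. Lagrange interpolation gives $p(-1)=\sum_ic_ip(t_i)$ for every polynomial $p$ of degree at most $L$, where

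$$c_i=\prod_{j\ne i}\frac{-1-t_j}{t_i-t_j},\qquad \sum_i|c_i|\le\sum_i\frac{(3L/b)^L}{i!\,(L-i)!}\le(6e/b)^L.$$

Write $c_i^\pm$ for the positive and negative parts. Since $\sum_ic_i=1$, we may put $A=\sum_ic_i^+=1+\sum_ic_i^-$. Define two priors:

- The null prior gives mass $c_i^+/A$ to $u[t_i]$.
- The alternative prior gives mass $1/A$ to $u[-1]$ and mass $c_i^-/A$ to $u[t_i]$.

They agree on polynomials of degree at most $L$ in $t$, and hence on polynomials of degree at most $D$ in $u$.

Choose $D=\lfloor c\ell\rfloor$ with $c$ small enough that $A\le1/\varepsilon$, and draw the contexts independently. The null has $\Delta_\theta=0$. Under the alternative, since $K\ge\varepsilon^{-2}$, at least a fraction $\varepsilon/2$ of the contexts have $t=-1$ with probability at least $0.99$. On this event $\Delta_\theta^2\ge2s^2\varepsilon\ge\varepsilon^2$.

By (P), the two laws of a context agree on $\{J\le D\}$. The total variation distance between the full samples is thus at most

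$$K\,\mathrm P(J>D)\le K\Big(\frac{2e\lambda}{D+1}\Big)^{D+1}.$$

For $2\lambda=e^{-2}(D+1)K^{-1/(D+1)}$, this equals $e^{-(D+1)}<1/2$. Appendix A.1 gives

$$n_\theta\gtrsim(D+1)K^{1-1/(D+1)}\gtrsim\ell\,K^{1-C/\ell}.$$

Finally, when $\varepsilon=K^{-a}$ we have $\ell=a\log K$ and $K^{1/\ell}=e^{1/a}$. Both bounds then have order $K\log K$. ∎

### C.4 Theorem 3.5

The upper bound follows from Theorem 3.3. For the lower bound, give each cell $(z,x)$ one of two types:

- Type $+$ has law $\mathcal N(0,1+\varepsilon)$.
- Type $-$ has law $\mathcal N(\sqrt\varepsilon\,\xi_{z,x},1)$, where the $\xi_{z,x}$ are independent standard Gaussians.

Choose the types of the cells $(z,0)$ by independent fair coins. Cell $(z,1)$ has the same type under the null and the opposite type under the alternative. The variance strengths are $0$ and $\varepsilon$, respectively.

Let $Q_\pm$ be the laws of the Poisson$(\lambda)$ sample from one cell, with $\xi$ integrated out. Given $j$ observations, they are centered Gaussians with covariances $(1+\varepsilon)I$ and $I+\varepsilon\mathbf 1\mathbf 1^\top$. The Kullback–Leibler divergence of the second from the first is

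$$\tfrac12\big[j\log(1+\varepsilon)-\log(1+j\varepsilon)\big]\le\tfrac14j(j-1)\varepsilon^2.$$

The inequality follows by differentiating in $\varepsilon$. Averaging over $j$ gives $\mathrm{KL}(Q_-\|Q_+)\le\lambda^2\varepsilon^2/4$.

Let $\bar Q=(Q_++Q_-)/2$ and write $dQ_\pm/d\bar Q=1\pm\rho$. With the squared Hellinger distance $H^2=\int(\sqrt p-\sqrt q)^2$,

$$\mathbb E_{\bar Q}\,\rho^2\le\mathbb E_{\bar Q}\big[2-2\sqrt{1-\rho^2}\big]=H^2(Q_+,Q_-)\le\lambda^2\varepsilon^2/4.$$

Relative to $\bar Q\otimes\bar Q$, a context has density $1+\rho\rho'$ under the null and $1-\rho\rho'$ under the alternative. Their squared Hellinger distance is at most $2(\mathbb E_{\bar Q}\rho^2)^2\le\lambda^4\varepsilon^4/8$.

For all $K$ contexts, total variation is therefore at most $(K\lambda^4\varepsilon^4/8)^{1/2}$. This is below $1/2$ at $\lambda=K^{-1/4}/\varepsilon$.

It remains to check membership in the model. With probability at least $0.99$, every mean has absolute value at most $\sqrt{2\varepsilon\log(400K)}\le5$. Since $K\ge\varepsilon_0^{-4}$ is large, with probability at least $0.99$ the coins are not all equal.

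Take two independent standard Gaussian roots. Let $X$ indicate that the first is positive, and let $Z$ be the bin of the second among $K$ equally likely intervals. After the shift in Remark 3.7, the child's mean is a non-constant step function of each root. Its variance is a non-constant step function and its noise is Gaussian. Thus (A)–(C) hold, as do sufficiency, minimality and the common order.

Appendix A.1 now gives the lower bound $cK^{3/4}/\varepsilon$. ∎
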